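\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\N}{\mathbb{N}}

\title{Short proofs for one- and two-sided inference\\ on the local effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belitser showed that the local effective dimension of a signal in Gaussian noise admits
uniform one-sided inference, that it does not admit uniform two-sided inference, and that a
tail or a head condition restores two-sided control. We prove these results in about one page.
The impossibility result comes from moving a single coordinate of the signal across a
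threshold, which also raises its constant from $0.16$ to any number below $1$. All upper
bounds, Bayesian and frequentist, come from one moment identity and keep their original
exponents. The two one-sided bounds need a correction by one index, and we show by an example
that they are false without a correction.
\end{abstract}

\section{Introduction}

Consider the Gaussian sequence model
\[
X_i=\theta_i+\varepsilon\xi_i,\qquad i\in\N=\{1,2,\ldots\},
\]
with an unknown signal $\theta\in\ell_2$, a known $\varepsilon>0$ and independent standard
normal $\xi_i$. For $\tau>0$, the \emph{local effective dimension} $d_\tau=d_\tau(\theta)$ is
a minimizer over $d\in\N$ of
\[
r_\tau(d,\theta)=\sum\nolimits_{i>d}\theta_i^2+\tau d\varepsilon^2 .
\]
Ties may be broken by any rule. For $\tau=1$, this is the number of observations one should
keep in order to estimate $\theta$ with the smallest quadratic risk.

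Choosing this number from the data is the ordered selection problem of Birg\'e and Massart
\cite{BM}, and the posterior used below comes from \cite{B17}. Those papers aim at the signal.
Inference on $d_\tau$ itself was studied by Belitser \cite{B24}, whose main result consists of
four theorems: overshoot control, undershoot control, the impossibility of having both
uniformly over $\ell_2$, and two-sided control under a tail or a head condition. We know of no
proofs of them other than those in \cite{B24}.

We give simpler proofs of all four. The lower bound is proved in \cite{B24} by perturbing a
block of coordinates, truncating a likelihood ratio, computing a moment of it, splitting into
two cases and optimizing two auxiliary parameters. None of these steps is needed, because
$d_\tau$ has arbitrarily large jumps as a function of one coordinate. The problem thereby
reduces to telling apart two nearly equal normal laws on the line, and the resulting constant
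is the best possible. The reduction to testing is Le Cam's two-point method
\cite[Chapter~2]{T}. That discontinuity of a functional obstructs two-sided inference is the
theme of Donoho \cite{D}.

For the upper bounds we keep the basic device of \cite{B24}, a Chernoff bound \cite{C} for a
ratio of posterior weights. The simplification is that the definition of $d_\tau$, the tail
condition and the head condition all give the same inequality
$r_t(d,\theta)\ge r_t(d_\tau,\theta)$, for three values of $t$, and that the difference of its
two sides is the remainder in an exact moment identity. One computation then covers both
directions, all three theorems, and both the posterior and its mode. The explicit maximization
in the technical lemma of \cite{B24} is replaced by the sign of a derivative at zero.

One point concerns the statements. Theorems 1 and 2 of \cite{B24} are false as printed, because
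of an index slip in a geometric series. We prove the corrected bounds, which are exactly what
the argument in \cite{B24} yields. Theorem 4 of \cite{B24} is proved as printed, and Theorem 3
in a stronger form.

Section~\ref{sec_post} recalls the posterior and Section~\ref{sec_main} states the theorems,
numbered as in \cite{B24}. Section~\ref{sec_rel} explains the correction, and
Section~\ref{sec_proofs} contains the proofs, which use no result of \cite{B24}.

\section{The posterior and its mode}
\label{sec_post}

Write $\N_0=\N\cup\{0\}$. Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function, and let $\Prob_\theta$, $\E_\theta$ refer to the law of
$X=(X_i)_{i\in\N}$.

As in \cite{B24}, fix $\kappa>e-1$ and $\varkappa>0$. The prior gives the dimension $D=d$ a
weight proportional to $e^{-\varkappa d}$. Given $D=d$, the $\theta_i$ are independent
$\mathrm N(\mu_i,\kappa\varepsilon^2)$ for $i\le d$ and vanish for $i>d$. The empirical Bayes
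step sets $\mu_i=X_i$. Passing from $d-1$ to $d$ then multiplies the prior weight by
$e^{-\varkappa}$ and the marginal likelihood by $(\kappa+1)^{-1/2}e^{X_d^2/(2\varepsilon^2)}$.
So, with $A=\log(\kappa+1)+2\varkappa>1$, the posterior is
\[
\Prob(D=d|X)=\frac{w_d}{\sum_l w_l},\qquad
w_d=\exp\Big\{\frac12\sum_{i=1}^d\Big(\frac{X_i^2}{\varepsilon^2}-A\Big)\Big\}.
\]
Since $\theta\in\ell_2$, the law of large numbers gives $d^{-1}\log w_d\to(1-A)/2<0$ almost
surely. Hence the series converges and $w_d$ has a smallest maximizer $\hat d$.

We treat the posterior and the estimator $\hat d$ together. Let $p_d$ stand for either
$\Prob(D=d|X)$ or $1\{\hat d=d\}$, and put
\[
\Q_\theta(D\in S)=\sum\nolimits_{d\in S}\E_\theta\, p_d,\qquad S\subseteq\N .
\]
This is $\E_\theta\Prob(D\in S|X)$ in the first case and $\Prob_\theta(\hat d\in S)$ in the
second. In both cases
\begin{equation}
\label{ratio}
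p_d\le\min\{1,w_d/w_m\}\le(w_d/w_m)^s,\qquad d,m\in\N,\quad s\in[0,1].
\end{equation}

\section{One- and two-sided inference}
\label{sec_main}

The exponents of \cite{B24} are defined through the function
\[
f(h,a,t)=\tfrac12\Big(ah+\log(1-h)-\frac{th}{1-h}\Big),\qquad h<1,\quad a>0,\quad t\ge0,
\]
as
\[
f_o(a,t)=\sup_{0\le h<1}f(h,a,t),\qquad g_o(a,t)=\sup_{-1\le h\le0}f(h,a,t).
\]
At $h=0$ the function $f$ vanishes and has derivative $(a-1-t)/2$. Therefore $f_o(a,t)>0$ if
$a>1+t$, and $g_o(a,t)>0$ if $a<1+t$. This proves that every $\alpha$ and $\beta$ below is
positive.

All upper bounds are sums of the following estimate.

\begin{lemma}
\label{lem}
Let $\theta\in\ell_2$, $t>0$ and $d,m\in\N$ satisfy $r_t(d,\theta)\ge r_t(m,\theta)$. Then
\[
\E_\theta\, p_d\le
\begin{cases}
e^{-f_o(A,t)(d-m)}, & d>m,\\
e^{-g_o(A,t)(m-d)}, & d<m.
\end{cases}
\]
\end{lemma}

\begin{theorem}[overshoot control]
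\label{th_over}
Suppose $A>1+\tau$ and put $\alpha=f_o(A,\tau)$. For all $\theta\in\ell_2$ and $n\in\N_0$,
\[
\Q_\theta(D>d_\tau+n)\le\frac{e^{-\alpha n}}{e^{\alpha}-1}\le\alpha^{-1}e^{-\alpha n}.
\]
\end{theorem}

\begin{theorem}[undershoot control]
\label{th_under}
Suppose $A<1+\tau$ and put $\beta=g_o(A,\tau)$. For all $\theta\in\ell_2$ and $n\in\N_0$,
\[
\Q_\theta(D<d_\tau-n)\le\frac{e^{-\beta n}}{e^{\beta}-1}\le\beta^{-1}e^{-\beta n}.
\]
\end{theorem}

The two hypotheses exclude each other. The next theorem shows that no other procedure achieves
both kinds of control.

\begin{theorem}[lower bound]
\label{th_lower}
For every $\delta<1$, $\tau>0$ and $L_1,L_2\in\N$ there are $\theta',\theta''\in\ell_2$ such
that every estimator $\tilde d=\tilde d(X)$ satisfies
\begin{equation}
\label{lower}
\Prob_{\theta'}\big(\tilde d\ge d_\tau(\theta')+L_1\big)
+\Prob_{\theta''}\big(\tilde d\le d_\tau(\theta'')-L_2\big)\ge\delta .
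\end{equation}
In particular, $\sup_{\theta\in\ell_2}\Prob_\theta(|\tilde d-d_\tau(\theta)|\ge n)\ge1/2$ for
every $\tilde d$ and every $n\in\N$.
\end{theorem}

\begin{remark}
In \cite{B24} this is stated for some $\delta>0$ and proved with $\delta=0.16$. The value
$\delta=1$ is not attainable. For $\theta'=\theta''$ a constant estimator makes no error.
Otherwise there is an event $B$ with $\Prob_{\theta'}(B)<\Prob_{\theta''}(B)$, and the
estimator equal to $d_\tau(\theta'')$ on $B$ and to $d_\tau(\theta')$ off $B$ makes the sum in
\eqref{lower} smaller than $1$.
\end{remark}

Two-sided control holds on the tail and head classes of \cite{B24}. For $0<t_0<\tau<H_0$ and
$N_0,n_0>0$, with $k$ ranging over the integers, these are
\begin{align*}
\mathcal T&=\Big\{\theta\in\ell_2:\ \sum_{i=d_\tau+1}^{d_\tau+k}\theta_i^2
\le t_0\varepsilon^2k\ \text{ whenever }k\ge N_0\Big\},\\
\mathcal H&=\Big\{\theta\in\ell_2:\ \sum_{i=d_\tau-k+1}^{d_\tau}\theta_i^2
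\ge H_0\varepsilon^2k\ \text{ whenever }n_0\le k\le d_\tau\Big\}.
\end{align*}

\begin{theorem}[two-sided control]
\label{th_two}
For $n_1,n_2\in\N_0$, the bound
\[
\Q_\theta\big(D\notin[d_\tau-n_1,d_\tau+n_2]\big)
\le\alpha^{-1}e^{-\alpha n_2}+\beta^{-1}e^{-\beta n_1}
\]
holds in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\theta\in\mathcal T$, $1+t_0<A<1+\tau$, $n_2\ge N_0$, with $\alpha=f_o(A,t_0)$
and $\beta=g_o(A,\tau)$;
\item[\rm(ii)] $\theta\in\mathcal H$, $1+\tau<A<1+H_0$, $n_1\ge n_0$, with
$\alpha=f_o(A,\tau)$ and $\beta=g_o(A,H_0)$.
\end{itemize}
\end{theorem}

It is argued informally in \cite{B24} that the margins $t_0<\tau$ and $H_0>\tau$ cannot be
dispensed with. Our proof of Theorem~\ref{th_lower} makes this quantitative.

\begin{corollary}
\label{cor}
Let $(\Theta,t)$ be $(\mathcal T,t_0)$ or $(\mathcal H,H_0)$. For every estimator $\tilde d$
and every $n\in\N$,
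\[
\sup_{\theta\in\Theta}\Prob_\theta\big(|\tilde d-d_\tau(\theta)|\ge n\big)
\ge\Phi\big(-|\sqrt t-\sqrt\tau|\sqrt{n/2}\,\big).
\]
\end{corollary}

\section{Relation to the original statements}
\label{sec_rel}

In \cite{B24}, Theorems 1 and 2 have non-strict inequalities inside the probabilities: for
$n\in\N$,
\begin{equation}
\label{printed}
\Q_\theta(D\ge d_\tau+n)\le\alpha^{-1}e^{-\alpha n},\qquad
\Q_\theta(D\le d_\tau-n)\le\beta^{-1}e^{-\beta n}.
\end{equation}
The last step of the proof there bounds $\sum_{k\ge n}e^{-\alpha k}$ by
$\alpha^{-1}e^{-\alpha n}$, which is valid only for the sum over $k>n$. Summing correctly
replaces $\alpha^{-1}$ in \eqref{printed} by $(1-e^{-\alpha})^{-1}\le1+\alpha^{-1}$, and
likewise for $\beta$. The results are the first inequalities of Theorems~\ref{th_over}
and~\ref{th_under}, with $n-1$ in place of $n$. Theorem~\ref{th_two} is not affected, since its
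event already involves strict inequalities.

No other argument can establish \eqref{printed} in general.

\begin{proposition}
\label{prop}
For all sufficiently large $\tau$, the first inequality in \eqref{printed} fails for
$A=(\sqrt\tau+6)^2$, $n=1$ and some $\theta\in\ell_2$. The second fails for
$A=(\sqrt\tau-6)^2$, $n=1$ and some $\theta\in\ell_2$. This holds for the posterior and for
$\hat d$.
\end{proposition}

The proposition plays no part in the proofs of the theorems.

\section{Proofs}
\label{sec_proofs}

Dividing $X$ and $\theta$ by $\varepsilon$, we may assume $\varepsilon=1$.

\begin{proof}[Proof of Lemma~\ref{lem}]
For $h<1$, completing the square in the Gaussian integral gives
\begin{equation}
\label{mgf}
\E_\theta\, e^{h(X_i^2-A)/2}
=\frac{e^{-hA/2}}{\sqrt{1-h}}\exp\Big\{\frac{h\theta_i^2}{2(1-h)}\Big\}
=\exp\Big\{-f(h,A,t)-\frac{h(t-\theta_i^2)}{2(1-h)}\Big\}.
\end{equation}
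Let $I=\{i:\min(d,m)<i\le\max(d,m)\}$. Take $h\in[0,1)$ if $d>m$, and $h\in[-1,0]$ if $d<m$.
In either case
\[
(w_d/w_m)^{|h|}=\prod_{i\in I}e^{h(X_i^2-A)/2},\qquad
h\sum_{i\in I}(t-\theta_i^2)=|h|\big(r_t(d,\theta)-r_t(m,\theta)\big).
\]
Multiplying \eqref{mgf} over $i\in I$, we get by independence the identity
\[
\E_\theta(w_d/w_m)^{|h|}
=\exp\Big\{-|d-m|\,f(h,A,t)-\frac{|h|}{2(1-h)}\big(r_t(d,\theta)-r_t(m,\theta)\big)\Big\}.
\]
By \eqref{ratio} and the hypothesis, $\E_\theta\, p_d\le e^{-|d-m|f(h,A,t)}$. Take the infimum
over $h$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th_over}, \ref{th_under} and \ref{th_two}]
Let $m=d_\tau$. By the definitions of $d_\tau$, $\mathcal T$ and $\mathcal H$, the hypothesis
of Lemma~\ref{lem} holds
\begin{itemize}
\item[(a)] with $t=\tau$ for all $d$;
\item[(b)] with $t=t_0$ for $d\ge m+N_0$, if $\theta\in\mathcal T$;
\item[(c)] with $t=H_0$ for $d\le m-n_0$, if $\theta\in\mathcal H$.
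\end{itemize}
Sum the bound of the lemma over the values of $d$ in question, using
\[
\sum_{k>n}e^{-\gamma k}=\frac{e^{-\gamma n}}{e^\gamma-1}\le\gamma^{-1}e^{-\gamma n},
\qquad\gamma>0 .
\]
Theorems~\ref{th_over} and~\ref{th_under} follow from (a). Theorem~\ref{th_two}(i) follows from
(b) for $d>m+n_2$ and (a) for $d<m-n_1$. Theorem~\ref{th_two}(ii) follows from (a) for
$d>m+n_2$ and (c) for $d<m-n_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_lower}]
Put $L=L_1+L_2$, and let $\theta^u$ have the entry $u\ge0$ in position $L+1$ and zeros
elsewhere. Since $r_\tau(d,\theta^u)=u^21\{d\le L\}+\tau d$,
\[
d_\tau(\theta^u)=1\quad\text{and}\quad d_\tau(\theta^v)=L+1
\qquad\text{whenever } 0\le u<\sqrt{\tau L}<v .
\]
For $\theta'=\theta^u$ and $\theta''=\theta^v$, the events in \eqref{lower} are
$\{\tilde d\ge L_1+1\}$ and $\{\tilde d\le L_1+1\}$, so one of them always occurs. Condition on
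$(X_i)_{i\ne L+1}$, which has the same law under both signals. The sum in \eqref{lower} is then
seen to be at least
\begin{equation}
\label{overlap}
\int\min\{\varphi(x-u),\varphi(x-v)\}\,dx=2\Phi\Big(-\frac{v-u}{2}\Big).
\end{equation}
This exceeds $\delta$ when $v-u$ is small enough. For the last assertion take $L_1=L_2=n$ and
let $\delta\uparrow1$.
\end{proof}

This completes the proofs of the four theorems. The two complements remain.

\begin{proof}[Proof of Corollary~\ref{cor}]
Use the preceding construction with $L_1=L_2=n$, so that $L=2n$. For $\mathcal T$, take
$u=\sqrt{t_0L}$ and let $v\downarrow\sqrt{\tau L}$. For $\mathcal H$, take $v=\sqrt{H_0L}$, let
$u\uparrow\sqrt{\tau L}$, and change the first entry of both signals to $\sqrt{H_0}$, which
affects neither $d_\tau$ nor \eqref{overlap}. In each case both signals lie in $\Theta$, and
one of the two error probabilities is at least half of \eqref{overlap}.
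\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $z=\pm6$, $\sqrt A=\sqrt\tau+z$, $\theta_2=\sqrt\tau-z/\tau$ and $\theta_i=0$ for $i\ne2$.
For large $\tau$ this value of $A$ arises from $\kappa=2$ and some $\varkappa>0$. Moreover,
$A>1+\tau$ and $d_\tau=1$ if $z=6$, while $A<1+\tau$ and $d_\tau=2$ if $z=-6$.

Let $\tau\to\infty$ with the noise $\xi$ fixed. Almost surely,
\[
\log\frac{w_2}{w_1}=\big(\xi_2-z+o(1)\big)\sqrt\tau,\qquad
\sum_{d\ge3}\frac{w_d}{w_2}=\sum_{d\ge3}\exp\Big\{\frac12\sum_{i=3}^d(\xi_i^2-A)\Big\}\to0 .
\]
The second relation holds because the series is finite at $A=2$ and its terms decrease to zero
as $A\to\infty$. Hence $p_1\to1\{\xi_2<z\}$ and $p_2\to1\{\xi_2>z\}$ almost surely, for both
meanings of $p_d$. By bounded convergence, the relevant left-hand side of \eqref{printed} with
$n=1$ tends to $\Phi(-6)$.

On the other hand, $h=z/\sqrt A$ is admissible in the definition of $\alpha$ (for $z=6$) or
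$\beta$ (for $z=-6$) when $\tau$ is large. It satisfies $1-h=\sqrt{\tau/A}$, so that
\[
f(h,A,\tau)=\tfrac12z^2+\tfrac14\log(\tau/A)\to18 .
\]
The upper limit of the right-hand side of \eqref{printed} is therefore at most $e^{-18}/18$.
But the standard bound $\Phi(-x)\ge x\varphi(x)/(1+x^2)$ for $x>0$ gives
$\Phi(-6)\ge6e^{-18}/(37\sqrt{2\pi})>e^{-18}/16$.
\end{proof}

\end{document}
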